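# Parabolic optimal control with control and state constraints as the control cost vanishes: regularity and a sharp finite element threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** We study distributed control of the heat equation, with constant bounds on the control and a constant upper bound on the state, as the weight $\alpha$ of the control cost tends to zero. We assume a Slater point and a piecewise smooth target that satisfies a mild level set condition at the state bound. Nothing is assumed about the adjoint state or the active sets. In every dimension we prove that the optimal control for $\alpha=0$ belongs to $H^s$ for some $s>0$, and that the regularized controls converge to it at an algebraic rate. On smooth convex planar domains we consider linear elements on quasi-uniform meshes and the dG(0) method with $C^*h^2|\log h|^3\le k\le h^{3/2}$. We bound the $L^2$ error of the control by $C(h^\theta+h^2/\sqrt\alpha)$, with $C,\theta>0$ independent of $\alpha\in(0,1]$. The error thus tends to zero whenever $\alpha/h^4\to\infty$, and an example shows that this threshold is sharp. The exponents $s$ and $\theta$ are small and are not claimed to be optimal.

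**Keywords** Optimal control problem · Control and state constraints · Bang-bang and singular controls · Tikhonov regularization · Finite element method

## 1 Introduction

We are concerned with the optimal control problem

$$\min\ J_\alpha(y,u)=\frac12\|y-y_d\|_{L^2(\Omega_T)}^2+\frac\alpha2\|u\|_{L^2(\Omega_T)}^2\tag{1.1}$$

subject to

$$y_t-\Delta y+y=u\ \text{ in }\Omega_T,\qquad \frac{\partial y}{\partial n}=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0\ \text{ in }\Omega,\tag{1.2}$$

and

$$u\in K_U:=\{u\in L^2(\Omega_T):a\le u\le b\},\qquad y\le\phi\ \text{ in }\Omega_T.\tag{1.3}$$

Here $\Omega\subset\mathbb R^d$ is a smooth bounded domain, $\Omega_T=\Omega\times(0,T)$, $y_d\in L^2(\Omega_T)$, and $a<b$ and $\phi$ are constants. We write $(y_\alpha,u_\alpha)$ for the solution when $0<\alpha\le1$, and $(y,u)$ for the solution when $\alpha=0$. The norm of $L^2(\Omega_T)$ is denoted by $\|\cdot\|$.

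For fixed $\alpha>0$, finite element methods for parabolic problems with pointwise state constraints were analysed by Deckelnick and Hinze [5], Gong and Hinze [8], and Christof and Vexler [4]. Our starting point is [8]. There the variational discretization [9] of (1.1)–(1.3) is shown to satisfy, for $d=2$, $k\ge C^*h^2|\log h|^3$ and any $\varepsilon>0$,

$$\alpha\|u_\alpha-u_{\alpha,h,k}\|^2+\|y_\alpha-Y_{\alpha,h,k}\|^2\le C_\varepsilon|\log h|^2(h^2+k)^{1-\varepsilon}.\tag{1.4}$$

When the control is bounded, its cost often serves only as a regularization, which one would like to make small. But (1.4) says nothing about the control once $\alpha\le h^2+k$.

Without state constraints, rates for $\alpha\to0$ are known under hypotheses on the unknown solution. These are a bound $|\{|p|\le\varepsilon\}|\le C\varepsilon^\kappa$ for the adjoint state $p$, a source condition, or a combination of the two [6, 18, 19, 20]. With state constraints, Lorenz and Rösch [15] obtain estimates under a source condition, and Karl and Pörner [10] prove convergence of the controls of an elliptic problem without a rate. As far as we know, no rate has been derived from assumptions on the data alone.

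There are two obstacles. First, if $a<\phi<b$, then $p=0$ a.e. on $\{y=\phi\}$. The global measure condition therefore fails whenever this set has positive measure. Second, a simple switching structure cannot be expected. The stationary problem in one dimension is a variant of Fuller's problem, whose optimal controls switch infinitely often [21].

We assume the Slater condition and a condition on the target (Assumption 2). The latter holds for almost every $\phi$ if $y_d\in C^3(\bar\Omega_T)$, holds for every $\phi$ if $y_d$ is analytic on $\bar\Omega_T$, and allows $y_d$ to jump across interfaces. Under these assumptions we show in Theorem 3 that, in every dimension,

$$u\in H^s(\Omega_T),\qquad \|u_\alpha-u\|\le C\alpha^{\theta_0}\tag{1.5}$$

for some $s,\theta_0>0$. For the scheme of [8] on convex planar domains, with $C^*h^2|\log h|^3\le k\le h^{3/2}$ and $h$ small, Theorem 4 gives

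$$\|u_\alpha-u_{\alpha,h,k}\|\le C\Big(h^\theta+\frac{h^2}{\sqrt\alpha}\Big)\qquad\text{for all }0<\alpha\le1.\tag{1.6}$$

The range of convergence is thus extended from $\alpha\gg h^2+k$ to $\alpha\gg h^4$. Theorem 5 shows that convergence can fail when $\alpha=O(h^4)$. The scale $\alpha=h^4$ is familiar from the approximation of the state in unconstrained elliptic problems [14].

The main step is a structure theorem. Outside a set of measure $Cr^\kappa$, the cylinder $\Omega_T$ splits into parabolic cubes of radius $r$ on which $y=\phi$, or $y=y_d$, or $u$ is close to one of its bounds. The proof adapts the porosity argument for free boundaries [11], in the averaged form of [12], and the local energy method for dead cores [1, 2]. The discrete analysis uses nested subdomains in the manner of [16].

Section 2 contains the assumptions and the optimality conditions. In Sect. 3 we prove the structure theorem and (1.5). Section 4 describes the discretization, Sect. 5 proves (1.6), and Sect. 6 gives the example.

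## 2 Optimal control problem

Let $y_0\in C^2(\bar\Omega)$ satisfy $\partial y_0/\partial n=0$ and $y_0<\phi$ on $\bar\Omega$. We put

$$L=\partial_t-\Delta+1,\qquad L^*=-\partial_t-\Delta+1,$$

and denote by $\mathcal G\tilde u$ the state belonging to a control $\tilde u$. The set $\mathcal G(K_U)$ is bounded in $W_q^{2,1}(\Omega_T)$ for all $q<\infty$ [13, Chap. IV, §9]. Hence

$$\mathcal G(K_U)\text{ is bounded in }C^{1+\lambda,(1+\lambda)/2}(\bar\Omega_T)\quad\text{for every }\lambda\in(0,1).\tag{2.1}$$

For $z=(x,t)$, the cube of radius $r$ is

$$Q_r(z)=\{(x',t'):|x'-x|_\infty<r,\ |t'-t|<r^2\}.$$

Its measure is $2^{d+1}r^\nu$, where $\nu=d+2$. We write $Q_r=Q_r(0)$ and $\lambda Q_r(z)=Q_{\lambda r}(z)$. The mean value of $|q|$ over $Q$ is denoted by $[q]_Q$. By (2.1), a state oscillates by at most $Cr$ on a cube of radius $r$. Cutoff functions are smooth, have compact support and take values in $[0,1]$. Constants may depend on the data, but never on $\alpha$, $h$, $k$ or the cube under consideration.

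**Assumption 1** (Slater condition) There is $\hat u\in K_U$ with $\mathcal G\hat u<\phi$ on $\bar\Omega_T$.

**Assumption 2** There are $M,\gamma>0$ such that, for each $r\in(0,1)$, all $z\in\Omega_T$ outside a set of measure at most $Mr^\gamma$ have the following properties:

1. $Q_r(z)\subset\Omega_T$ and $\|y_d\|_{C^3(Q_r(z))}\le M$.
2. Either $y_d\ge\phi$ throughout $Q_r(z)$, or $y_d\le\phi-r$ throughout $Q_r(z)$.

*Remark 1* For $y_d\in C^3(\bar\Omega_T)$ it suffices that $|\{|y_d-\phi|\le r\}|\le Cr^\gamma$. This is true for almost every $\phi$, because the distribution function of $y_d$ is differentiable almost everywhere. If $y_d$ is analytic on $\bar\Omega_T$, then for every $\phi$ either this bound holds or $y_d\equiv\phi$, and Assumption 2 holds in both cases. Such targets may also be pieced together along finitely many Lipschitz interfaces. Some smoothness is necessary for (1.5), since any feasible control $\tilde u$ is optimal for $\alpha=0$ and $y_d=\mathcal G\tilde u$.

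Both assumptions are in force from now on. For each $\alpha\ge0$ there is exactly one solution, since the feasible controls form a weakly compact convex set, $J_\alpha$ is strictly convex in the state, and the state determines the control.

**Theorem 1** *Let $\alpha=0$. There are $p\in L^1(\Omega_T)$ and a finite measure $\mu\ge0$, supported in $\{y=\phi\}$, such that*

$$\int p\,Lw=\int(y-y_d)w+\int w\,d\mu\tag{2.2}$$

*for all $w\in C_c(\Omega_T)$ with $Lw\in L^\infty(\Omega_T)$, and*

$$u=a\ \text{ a.e. in }\{p>0\},\qquad u=b\ \text{ a.e. in }\{p<0\}.\tag{2.3}$$

*Proof* This is the interior part of the usual optimality system, see [3] and [8, Theorem 1]. The underlying multiplier rule for convex problems with a Slater point does not require $\alpha>0$. ∎

## 3 Structure and regularity of the optimal control for $\alpha=0$

Let $\mathcal D_j$, $j\ge0$, be the grid of cubes of radius $r=3^{-j}$ with centres in $(2r\mathbb Z)^d\times2r^2\mathbb Z$. We ignore the boundaries of grid cubes, and write $E_j$ for averaging over the cubes of $\mathcal D_j$. Each grid cube has $B=3^\nu$ children. Exactly one child $Q$ is *central*, which means that $3Q$ is its parent.

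Let $\mathcal L$ be $L$ or $L^*$. A cube $Q$ of radius $r\le1$ is called *$K$-regular* for $q\in L^1(3Q)$ if $\mathcal Lq$ is a measure on $2Q$ and

$$r^2|\mathcal Lq|(2Q)\le K\int_{3Q}|q|.\tag{3.1}$$

If $\mathcal Lq$ has one sign in $3Q$, then testing with a cutoff function gives (3.1) with $K=K(d)$. For $q=p$ we always take $\mathcal L=L^*$.

The first lemma shows that (3.1) forces $q$ to have essentially one sign on most cubes where it is not very small.

**Lemma 1** *Given $K,\beta\ge1$, there are $C,\kappa>0$, depending only on $K,\beta,d$, with the following property. Let $R$ be a grid cube and $q\in L^1(R)$. Let $\mathcal F$ be a family of $n$-th generation descendants $Q$ of $R$ such that*

1. *$[q]_Q>3^{-\beta n}[q]_R$;*
2. *every grid cube $Q'\supset Q$ with $3Q'\subset R$ is $K$-regular for $q$.*

*Then there are signs $\sigma_Q\in\{-1,1\}$ with*

$$\sum_{Q\in\mathcal F}\big|\{z\in Q:\sigma_Qq(z)\le\tfrac12[q]_Q\}\big|\le C3^{-\kappa n}|R|.$$

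*Proof* For $Q\in\mathcal D_j$ with $Q\subset R$, put

$$S(Q)=\sum_{l\ge0}3^{l/2}[q-E_{j+l}q]_Q.$$

*Step 1.* We claim that

$$S(Q)\le C_K[q]_{3Q}\quad\text{if $Q$ is $K$-regular.}\tag{3.2}$$

Rescale to $Q=Q_1$. The fundamental solution $\Gamma$ of the rescaled operator is a damped forward or backward heat kernel. Uniformly in the original radius, it satisfies

$$\|\Gamma\|_{L^1(Q_4)}\le C,\qquad\|\Gamma(\cdot+\zeta)-\Gamma\|_{L^1(Q_4)}\le C\tau\quad(\zeta\in Q_\tau,\ \tau\le2).$$

Write $q=q_1+q_2$ with $q_1=\Gamma*(\mathcal Lq|_{Q_2})$. By (3.1), the $L^1(Q_1)$ modulus of continuity of $q_1$ at scale $\tau$ is at most $CK\tau[q]_{Q_3}$. Since $\mathcal Lq_2=0$ in $Q_2$, interior estimates bound the Lipschitz constant of $q_2$ on $Q_1$ by $CK[q]_{Q_3}$. Thus $[q-E_{j+l}q]_Q\le CK3^{-l}[q]_{3Q}$, and (3.2) follows.

*Step 2.* Let $\omega(Q)=S(Q)/[q]_Q$, with $\omega(Q)=\infty$ if $[q]_Q=0$. Set

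$$\varepsilon=\frac1{5(B+1)},\qquad X(Q)=\min\{\omega(Q),\varepsilon\}.$$

Over the $m$-th generation descendants $Q'$ of $Q$, the mean of $S(Q')$ is at most $3^{-m/2}S(Q)$, and the mean of $[q]_{Q'}$ equals $[q]_Q$.

If $\omega(Q)\le\varepsilon$, each child satisfies $[q]_{Q'}\ge[q]_Q-(B+1)S(Q)\ge\frac45[q]_Q$. The mean of $X$ over the children is then at most $\frac54 3^{-1/2}X(Q)\le\frac34X(Q)$. If $\omega(Q)>\varepsilon$, this mean is at most $\varepsilon=X(Q)$.

Put $\Lambda=3^{4B(\beta+\nu)}$. We call $Q$ *doubling* if it is central and $K$-regular, and

$$0<\int_{3Q}|q|\le\Lambda\int_Q|q|.$$

Then $\omega(Q)\le C_K\Lambda$ by (3.2). Fix $m\ge1$ with $3^{-m/2}C_K\Lambda\le\varepsilon/2$. By the two mean value relations, some $m$-th generation descendant of a doubling cube has $\omega\le\varepsilon/2$. So, whether or not $\omega(Q)\le\varepsilon$, the mean of $X$ over this generation is at most $\vartheta X(Q)$, where $\vartheta=1-\frac12B^{-m}$.

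*Step 3.* Choose a point uniformly at random in $R$. Let $R=R_0\supset R_1\supset\dots\supset R_n$ be the grid cubes containing it. By Step 2, $X_l=X(R_l)$ is a supermartingale, and $\mathbb E[X_{l+m}\mid R_l]\le\vartheta X_l$ when $R_l$ is doubling.

Let $D$ count the doubling cubes $R_l$ with $1\le l\le n-m$, and let $D_e$ count those with $l\equiv e\pmod m$. Successive conditioning gives $\mathbb E[X_n\vartheta^{-D_e}]\le\varepsilon$ for each $e$. Since $\max_eD_e\ge D/m$,

$$\mathbb E[X_n\vartheta^{-D/m}]\le m\varepsilon.\tag{3.3}$$

The number of central cubes among $R_1,\dots,R_n$ is binomial with parameters $n$ and $1/B$. It is at least $n/(2B)$ outside an event of probability at most $e^{-cn}$.

Suppose that $R_n\in\mathcal F$. The ratios $\int_{R_{l-1}}|q|\big/\int_{R_l}|q|$ are at least one, and their product is at most $3^{(\beta+\nu)n}$. At most $n/(4B)$ of them exceed $\Lambda$. Outside the event just mentioned we therefore have $D\ge n/(4B)-m$. Now (3.3) yields

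$$\sum_{Q\in\mathcal F}X(Q)|Q|\le C3^{-\kappa n}|R|.$$

Let $\sigma_Q$ be the sign of $\int_Qq$, chosen arbitrarily if the integral vanishes. If $\omega(Q)\le\varepsilon$, Chebyshev's inequality bounds the measure of the set in the assertion by $3\omega(Q)|Q|$. In all cases that measure is at most $X(Q)|Q|/\varepsilon$. ∎

Next we verify (3.1) for $p$, and show that $p$ vanishes where it is sufficiently small. In both proofs we rescale $Q$ to $Q_1$, dividing $p$ by $r^4$ and differences of states by $r^2$. This only changes the zero order coefficient of $L$ and $L^*$ to $r^2\le1$, and we keep the notation.

**Lemma 2** *Let $Q$ have radius $r\le1$. Suppose that $3Q\subset\Omega_T$, $\|y_d\|_{C^3(3Q)}\le M$, and $y<\phi$ on $3Q$. Put $f=Ly_d$ and $\Theta=r^{-4}[p]_{3Q}$.*

*(a) If $\Theta\ge r$, then $Q$ is $K$-regular for $p$, with $K$ depending only on the data.*

*(b) If $\sigma>0$ and $a+\sigma\le f\le b-\sigma$ on $3Q$, then $r^{-4}[p]_Q\le C\sigma^{-1}\Theta^2$.*

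*Proof* With $w=y-y_d$ we have $Lw=u-f$ and $L^*p=w$ in $Q_3$. In particular, $p\in W^{2,1}_{2,\rm loc}(Q_3)$. Choose $q>2$ with $H^1(\mathbb R^{d+1})\subset L^q$, and define $\vartheta\in(0,1)$ by $\frac12=\frac\vartheta q+1-\vartheta$. Fix an integer $l$ with $l-2\ge\vartheta l$. Let $\eta$ be a cutoff function in $Q_3$ that equals one on $Q_2$, and set

$$H=\|\eta^lw\|_{L^2},\qquad F_0=\|\eta^{l-2}p\|_{L^2},\qquad F=F_0+\|\eta^{l-1}\nabla p\|_{L^2}.$$

Testing the equation for $w$ with $\eta^{2l}p$, and the equation for $p$ with $\eta^{2l-2}p$, gives

$$H^2-\int\eta^{2l}p(u-f)\le CHF,\qquad F^2\le C(F_0^2+HF_0).$$

Moreover, $\|\eta^lp\|_{L^q}\le C\|L^*(\eta^lp)\|_{L^2}\le C(H+F)$. Hölder's inequality therefore gives $F_0\le C(H+F)^\vartheta\Theta^{1-\vartheta}$. By Young's inequality, $F\le\varepsilon H+C_\varepsilon\Theta$ for every $\varepsilon>0$. Hence

$$\tfrac12H^2-\int\eta^{2l}p(u-f)\le C\Theta^2.\tag{3.4}$$

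In case (b), (2.3) implies $p(u-f)\le-\sigma|p|$, and the assertion follows.

In general $p(u-f)\le D|p|$, where $D=\sup_{Q_3}\operatorname{dist}(f,[a,b])$. Test $Lw=u-f$ with a fixed smooth probability density supported in $Q_2$. Since $f$ oscillates by at most $Cr$, this gives $D\le C(H+r)$. Inserting this in (3.4), we obtain $H\le C(\Theta+r)$. As $L^*p=w$, this proves (a). ∎

The next lemma deals with the measure $\mu$. Its constants do not deteriorate when $y_d-\phi$ is large or small compared with $r^2$.

**Lemma 3** *Let $a<\phi<b$, and let $Q$ have radius $r\le1$. Suppose that $3Q\subset\Omega_T$, $\|y_d\|_{C^3(3Q)}\le M$, and $y_d\ge\phi$ on $3Q$. Then $Q$ is $K$-regular for $p$. If in addition $[p]_{3Q}\le\varepsilon_0r^4$, then $y=\phi$ on $2Q$. Here $K,\varepsilon_0>0$ depend only on the data.*

*Proof* The rescaled functions $v=\phi-y\ge0$ and $g=y_d-\phi\ge0$ satisfy

$$Lv=\phi-u,\qquad L^*p=\mu-v-g\quad\text{in }Q_3.$$

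The function $g$ is nonnegative and differs by at most $C$ from an affine function of $x$. With $\Lambda=1+g(0)$, it follows that $c\Lambda\le1+g\le C\Lambda$ on $Q_{2.9}$. In particular,

$$v+g\ge c\Lambda\min\{v,1\}\quad\text{on }Q_{2.9}.\tag{3.5}$$

If $v>0$ on a cube $Q'\subset Q_{2.9}$ of radius $\tau\le1$, then $\mu=0$ on $Q'$. Testing with a cutoff function gives

$$\tau^{\nu+2}\inf_{Q'}(v+g)\le C\|p\|_{L^1(Q')}.\tag{3.6}$$

Let $\lambda$ be the infimum of $v$ over $Q_{1/2}((0,7))$. This cube lies in $Q_{2.9}$ and is later in time than $Q_{2.5}$. Since $|Lv|\le b-a$, the parabolic Harnack inequality and (3.6) yield

$$\sup_{Q_{2.5}}v\le C(1+\lambda),\qquad\lambda\le C\|p\|_{L^1(Q_3)}.\tag{3.7}$$

Put $E(t)=\Lambda^{-1}\|p\|_{L^1(Q_t)}$, and let $\varepsilon_1>0$ be a small constant.

*Case 1: $E(3)\le\varepsilon_1$.* By (3.5) and (3.6) we have $\lambda\le1$. So (3.7) and interior estimates bound $v$ in $C^{3/2,3/4}(\overline{Q}_{2.4})$.

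Let $2\le t_1<t_2\le2.4$, $\delta=t_2-t_1$ and $Q''=Q_{(t_1+t_2)/2}$, and put $m=\sup_{Q''}v$. If $m>0$, then $v\ge m/2$ on a cube of radius $cm\delta$ contained in $Q_{t_2}$. Hence (3.5) and (3.6) give

$$m\le C\delta^{-1}E(t_2)^{1/(\nu+3)}.$$

By interpolation, $v+|\nabla v|\le Cm^{1/3}$ on $Q''$.

Let $\eta$ be a cutoff function in $Q''$ that equals one on $Q_{t_1}$, with $|\eta_t|+|\nabla\eta|+|\Delta\eta|\le C\delta^{-2}$. Since $v=0$ on the support of $\mu$, (2.2) gives

$$\int pL(\eta v)=-\int\eta v(v+g)\le0.$$

By (2.3), $pLv=p(\phi-u)\ge\min\{\phi-a,b-\phi\}|p|$. Expanding $L(\eta v)$, we find

$$E(t_1)\le C\delta^{-2}m^{1/3}E(t_2)\le C\delta^{-3}E(t_2)^{1+1/(3\nu+9)}.$$

Apply this along the radii $2+0.4\cdot2^{-l}$. For small $\varepsilon_1$, the lemma on fast geometric convergence [13, Chap. II, Lemma 5.6] gives $E(2)=0$. Thus $p=0$ on $Q_2$, so that (3.1) holds trivially. By (3.6), also $v=0$ on $Q_2$.

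*Case 2: $E(3)>\varepsilon_1$.* By (3.7), $v+g\le C\|p\|_{L^1(Q_3)}$ on $Q_{2.5}$. Testing $\mu=L^*p+v+g$ with a cutoff function gives the same bound for $\mu(Q_2)$. This proves (3.1).

Since $\Lambda\ge1$, the additional hypothesis with a small $\varepsilon_0$ puts us in Case 1. ∎

**Theorem 2** *Let Assumptions 1 and 2 hold. There are $C>0$ and $\kappa\in(0,1]$ with the following property. For every $r=3^{-j}$, the cylinder $\Omega_T$ can be partitioned into unions $Z_a,Z_b,Z_\phi,Z_{\rm tr}$ of cubes of $\mathcal D_j$ and a remainder $Z_0$ such that*

$$|Z_0|+\int_{Z_a}(u-a)+\int_{Z_b}(b-u)\le Cr^\kappa,\tag{3.8}$$

$$y=\phi\le y_d\ \text{ on }Z_\phi,\qquad y=y_d\le\phi-r\ \text{ on }Z_{\rm tr}.\tag{3.9}$$

*Each cube $Q$ of $Z_\phi\cup Z_{\rm tr}$ satisfies $3Q\subset\Omega_T$ and $\|y_d\|_{C^3(3Q)}\le M$, and $a+r\le u\le b-r$ on $Q$.*

*Proof* For bounded $j$ we may take $Z_0=\Omega_T$. Put

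$$m=2\nu+10,\qquad i=\lfloor j/(m+2)\rfloor,\qquad\rho=3^{-i},$$

and assume that $\rho$ is small. We use only cubes of generation at most $(m+2)i$, and we prove (3.8) with right-hand side $C\rho^\kappa$. Subdividing the cubes and decreasing $\kappa$ then gives the theorem.

For a grid cube $Q$ of radius $\tau$, let $Q^\circ$ be the union of its $i$-th generation descendants that do not touch $\partial Q$. Then $|Q\setminus Q^\circ|\le C\rho|Q|$, and $Q_{\rho\tau}(z)\subset Q$ for $z\in Q^\circ$. Let $\chi_Q$ be a cutoff function in $Q$ that equals one on $Q^\circ$, with

$$|L\chi_Q|+|L^*\chi_Q|\le C(\rho\tau)^{-2},\qquad|LL^*\chi_Q|\le C(\rho\tau)^{-4}.$$

Consider the cubes $R\in\mathcal D_{mi}$ that contain a point $z$ having the properties in Assumption 2 with radius $\rho$. They satisfy $3R\subset Q_\rho(z)$, and they cover $\Omega_T$ up to measure $M\rho^\gamma$.

If $\phi\ge b$, the maximum principle gives $y<\phi$ everywhere. If $R$ meets $\{y=\phi\}$, then $\phi-y\le C\rho^m$ on $R$. Hence we can assign to each $R$ one of the following types.

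- I: $y<\phi$ on $R$.
- II: $y-y_d\ge\rho/2$ on $R$.
- III: $a<\phi<b$, and $y_d\ge\phi$ on $R$.
- IV: $\phi\le a$, and $\phi-y\le\rho^7/2$ on $R$.

*Step 1: type IV.* Let $\phi\le a$ and $v=\phi-y$. Then $Lv=\phi-u\le0$, so every cube $Q'$ with $3Q'\subset\Omega_T$ is regular for $v$. The cubes of $\mathcal D_i$ contained in $\Omega_T$ cover it up to measure $C\rho$. Consider their descendants $Q$ of radius $\rho^2$. If $[v]_Q\le\rho^7$, then

$$\int\chi_Q(u-a)\le\int\chi_Q(u-\phi)=-\int vL^*\chi_Q\le C\rho|Q|.$$

To the other descendants we apply Lemma 1 with $n=i$ and $\beta=8$. On their union, $v>\rho^7/2$ outside a set of measure $C\rho^\kappa$. Therefore

$$\int_{\{v\le\rho^7/2\}}(u-a)\le C\rho^\kappa.$$

We put all cubes of type IV into $Z_a$.

*Step 2: cubes on which $p$ is not small.* Let $R$ be of type I, II or III. Its $i$-th generation descendants $Q$ have radius $\tau=\rho^{m+1}$. Call $Q$ *flat* if

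$$[p]_Q\le\rho^{\nu+6}\tau^4=\rho^{5m-\nu},$$

and let $\mathcal F$ consist of the descendants that are not flat.

Since $[p]_R\le C\rho^{-m\nu}$, the first hypothesis of Lemma 1 holds with $n=i$ and $\beta=(\nu+5)m$. The second holds for type II because $L^*p\ge0$, and for type III by Lemma 3. For type I, let $Q'\supset Q\in\mathcal F$ have radius $r'$ and satisfy $3Q'\subset R$. Then

$$[p]_{3Q'}\ge\rho^\nu[p]_Q>\rho^{5m}\ge(r')^5,$$

so Lemma 2(a) applies.

Put $Q\in\mathcal F$ into $Z_a$ if $\sigma_Q=1$, and into $Z_b$ otherwise. By Lemma 1 and (2.3), these cubes contribute at most $C\rho^\kappa|R|$ to (3.8).

*Step 3: flat cubes.* For a flat cube $Q$ and $z\in Q^\circ$ we have

$$[p]_{Q_{\rho\tau}(z)}\le\rho^2(\rho\tau)^4,\qquad\Big|\int pL\chi_Q\Big|+\Big|\int pLL^*\chi_Q\Big|\le C\rho^2|Q|.\tag{3.10}$$

For type II there are no flat cubes, since $\int pL\chi_Q\ge\frac\rho2|Q^\circ|$.

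For type III, Lemma 3 applied to $Q_{\rho\tau/3}(z)$ gives $y=\phi$ on $Q^\circ$, and hence $u=\phi$ there. We put $Q^\circ$ into $Z_\phi$.

For type I, let $f=Ly_d$. Suppose first that $a+\rho\le f\le b-\rho$ on $Q$. For $z\in Q^\circ$ put $\Theta(t)=t^{-4}[p]_{Q_{3t}(z)}$. By (3.10) and Lemma 2(b),

$$\Theta(\rho\tau/3)\le81\rho^2,\qquad\Theta(t/3)\le C\rho^{-1}\Theta(t)^2\quad(t\le\rho\tau/3).$$

For small $\rho$, the sequence $\Theta(3^{-l}\rho\tau)$ is therefore bounded. Lebesgue's differentiation theorem gives $p=0$ a.e. on $Q^\circ$. Thus $y=y_d$ and $u=f$ on $Q^\circ$. Since $y<\phi$ there, Assumption 2 forces $y_d\le\phi-\rho$. We put $Q^\circ$ into $Z_{\rm tr}$.

Otherwise, as $f$ is Lipschitz continuous, either $f\le a+2\rho$ on $Q$ or $f\ge b-2\rho$ on $Q$. In the first case, $LL^*p=u-f$ and (3.10) give

$$\int\chi_Q(u-a)\le2\rho|Q|+\int pLL^*\chi_Q\le C\rho|Q|,$$

and we put $Q^\circ$ into $Z_a$. In the second case we likewise put $Q^\circ$ into $Z_b$.

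Everything not yet assigned goes into $Z_0$. Its measure is at most $M\rho^\gamma+C\rho$. Summation over $R$ completes the proof. ∎

Letting $j\to\infty$, we see that almost every point with $a<u<b$ is an interior point of $\{y=\phi\}$ or of $\{y=y_d\}$. The quantitative statement gives more.

**Theorem 3** *Let Assumptions 1 and 2 hold. There are $s,\theta_0>0$ such that $u\in H^s(\Omega_T)$ and*

$$\|u_\alpha-u\|+\alpha^{-1/2}\|y_\alpha-y\|\le C\alpha^{\theta_0}\qquad(0<\alpha\le1).$$

*Proof* Extend $u$ by zero. On each cube of $Z_\phi\cup Z_{\rm tr}$ it oscillates by at most $Cr$. Hence (3.8) gives

$$\|u-E_ju\|_{L^1(\mathbb R^{d+1})}\le Cr^\kappa,\qquad r=3^{-j}.\tag{3.11}$$

The total variation of $E_ju$ is at most $Cr^{-2}$. As $u$ is bounded, a translation by $\zeta\in\mathbb R^{d+1}$ with $|\zeta|\le1$ satisfies

$$\|u(\cdot+\zeta)-u\|_{L^2}^2\le C(r^\kappa+|\zeta|r^{-2})\le C|\zeta|^{\kappa/3},$$

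where we have chosen $r$ comparable to $|\zeta|^{1/3}$. Thus $u\in H^s(\mathbb R^{d+1})$ for $0<s<\kappa/6$.

Set $u$ to zero within distance $2\tau$ of $\partial\Omega_T$ and mollify at scale $\tau\le1$. This gives $w_\tau\in C_c^\infty(\Omega_T)$ with $\|u-w_\tau\|\le C\tau^s$ and $\|L^*w_\tau\|\le C\tau^{-2}$. The problems for $\alpha>0$ and $\alpha=0$ have the same feasible set. Adding their variational inequalities, we obtain

$$\begin{aligned}\|y_\alpha-y\|^2+\alpha\|u_\alpha-u\|^2&\le\alpha\int u(u-u_\alpha)\\&=\alpha\int(u-w_\tau)(u-u_\alpha)+\alpha\int(y-y_\alpha)L^*w_\tau.\end{aligned}$$

By Young's inequality, the left-hand side is at most $C\alpha(\tau^{2s}+\alpha\tau^{-4})$. The choice $\tau=\alpha^{1/(2s+4)}$ gives $\theta_0=s/(2s+4)$. ∎

## 4 Finite element discretization of the state equation

From now on $d=2$ and $\Omega$ is convex. We use the discretization of [8]. Let $\mathcal T^h$ be quasi-uniform triangulations of polygons $\Omega^h\subset\Omega$ whose boundary vertices lie on $\partial\Omega$. The space $V^h$ consists of the continuous piecewise linear functions, extended linearly from the boundary triangles to $\Omega$. We denote the nodes by $x_i$, the hat functions by $\varphi_i$, and nodal interpolation by $\Pi_h$.

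Let $k=T/N$, $t_n=nk$ and $I_n=(t_{n-1},t_n]$. The space $V_{h,k}$ consists of the functions $W$ that take a constant value $W^n\in V^h$ on each $I_n$. With $(\cdot,\cdot)$ the inner product of $L^2(\Omega)$ and the convention $W^0=0$, put

$$\mathfrak a(v,w)=(\nabla v,\nabla w)+(v,w),\qquad A(W,\Phi)=\sum_{n=1}^N\big[(W^n-W^{n-1},\Phi^n)+k\,\mathfrak a(W^n,\Phi^n)\big].$$

The discrete state $\mathcal G_{h,k}\tilde u\in V_{h,k}$ is defined by

$$A(\mathcal G_{h,k}\tilde u,\Phi)=\int_{\Omega_T}\tilde u\,\Phi+(y_0,\Phi^1)\qquad\forall\Phi\in V_{h,k}.\tag{4.1}$$

We need two known results. By [8, Theorem 3], there is $C^*\ge1$ such that, for $k\ge C^*h^2|\log h|^3$, $4<q<\infty$ and $\tilde u\in K_U$,

$$\max_n\|(\mathcal G\tilde u)(t_n)-(\mathcal G_{h,k}\tilde u)^n\|_{L^\infty(\Omega)}\le C_q|\log h|^2(h^{2-4/q}+k^{1-2/q}).\tag{4.2}$$

The Ritz projection $\mathcal R_h$ associated with $\mathfrak a$ satisfies (see [17] and [8, Lemma 1])

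$$\|w-\mathcal R_hw\|_{L^2(\Omega)}\le Ch^2\|w\|_{H^2},\qquad\|w-\mathcal R_hw\|_{L^\infty(\Omega)}\le Ch^2|\log h|\,\|w\|_{W^{2,\infty}}.\tag{4.3}$$

We assume throughout that $h$ is sufficiently small, independently of $\alpha$, and that

$$C^*h^2|\log h|^3\le k\le h^{3/2}.\tag{4.4}$$

**Lemma 4** *For $\tilde u\in K_U$, the error $e=\mathcal G\tilde u-\mathcal G_{h,k}\tilde u$ satisfies*

$$\|e\|_{L^\infty(\Omega_T)}\le Ch^{5/4},\qquad\|\nabla e\|_{L^\infty(\Omega^h\times(0,T))}\le Ch^{1/4}.$$

*Proof* Take $q=24$ in (4.2). By (2.1), $\mathcal G\tilde u$ varies by at most $Ck^{11/12}\le Ch^{11/8}$ over a time step. This proves the first bound. For the second, insert $\Pi_h\mathcal G\tilde u$, and use an inverse estimate together with the interpolation error for functions in $C^{1,1/2}(\bar\Omega)$. ∎

## 5 Error estimates for the optimal control problem

The discrete problem is

$$\min_{\tilde u\in K_U}J_\alpha(\mathcal G_{h,k}\tilde u,\tilde u)\quad\text{subject to}\quad(\mathcal G_{h,k}\tilde u)^n(x_i)\le\phi\ \text{ for all }i,n.\tag{5.1}$$

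By Lemma 4, $\hat u$ is a Slater point for (5.1), with a margin independent of $h$. Let $0<\alpha\le1$. We abbreviate the solution by $U=u_{\alpha,h,k}$ and its state by $Y$. As in [8, Sect. 4], there are $P\in V_{h,k}$ and $\mu_i^n\ge0$ with $\mu_i^n(Y^n(x_i)-\phi)=0$ and

$$A(\Phi,P)=\int_{\Omega_T}(Y-y_d)\Phi+\sum_{i,n}\mu_i^n\Phi^n(x_i)\qquad\forall\Phi\in V_{h,k}.\tag{5.2}$$

Furthermore, with $\xi=P+\alpha U$,

$$U=a\ \text{ where }\xi>0,\qquad U=b\ \text{ where }\xi<0.\tag{5.3}$$

We first record a rough form of (1.4) whose constant is independent of $\alpha$.

**Lemma 5** *We have $\alpha\|u_\alpha-U\|^2+\|y_\alpha-\mathcal GU\|^2\le Ch$ and $\|P\|\le Ch^{-1}$.*

*Proof* Lemma 4 and (2.1) give $\mathcal G_{h,k}u_\alpha\le\phi+Ch$ and $\mathcal GU\le\phi+Ch$. Take $t=C'h$ with $C'$ large. Then $(1-t)u_\alpha+t\hat u$ is feasible for (5.1), and $\tilde u=(1-t)U+t\hat u$ is feasible for the continuous problem. Hence

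$$J_\alpha(\mathcal G\tilde u,\tilde u)\le J_\alpha(Y,U)+Ch\le J_\alpha(y_\alpha,u_\alpha)+Ch.$$

By optimality of $u_\alpha$, the first term exceeds $J_\alpha(y_\alpha,u_\alpha)$ by at least $\frac12\|\mathcal G\tilde u-y_\alpha\|^2+\frac\alpha2\|\tilde u-u_\alpha\|^2$. This proves the first estimate.

Test (5.2) with $Y-\mathcal G_{h,k}\hat u$. The Slater margin and (5.3) give

$$c\sum_{i,n}\mu_i^n\le\int P(U-\hat u)+C\le\alpha\int U(\hat u-U)+C\le C.$$

Now test (5.2) with $\Phi=\mathcal G_{h,k}P-\mathcal G_{h,k}0$. The energy estimate and an inverse estimate give $\|\Phi\|_{L^\infty}\le Ch^{-1}\|P\|$. Thus $\|P\|^2=A(\Phi,P)\le Ch^{-1}\|P\|$. ∎

Suppose now that $\alpha\le h^{1/2}$. By Lemma 5 and Theorem 3, $e=y-\mathcal GU$ satisfies $\|e\|^2\le Ch^{1/2}$. Since $e$ is bounded in $C^{3/2,3/4}(\bar\Omega_T)$, we have $\|e\|_{L^\infty}^6\le C\|e\|^2$ and $\|\nabla e\|_{L^\infty}\le C\|e\|_{L^\infty}^{1/3}$. Together with Lemma 4, this gives

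$$|y-Y|+|\nabla(y-Y)|\le C\delta\ \text{ on }\Omega^h\times(0,T),\qquad\delta:=h^{1/36}.\tag{5.4}$$

Fix the largest $j$ for which $r=3^{-j}$ satisfies $r^6\ge\delta$, and take the partition of Theorem 2.

For $Q\in\mathcal D_j$ with $Q\subset\Omega_T$, choose a cutoff function $\chi$ in $Q$ that equals one on $(1-r)Q$ and satisfies $|L^*\chi|\le Cr^{-4}$. Since $\int\chi(u-U)=\int eL^*\chi$ and $|e|\le C\delta$, we get

$$\Big|\int_Q(U-u)\Big|\le Cr|Q|.\tag{5.5}$$

On $Z_a\cup Z_b$ this weak estimate is enough. On $Z_\phi\cup Z_{\rm tr}$ we must exclude oscillations of $U$. We do so by showing that the error made elsewhere has almost no influence on these cubes.

**Lemma 6** *Let $h^4\le\alpha\le h^{1/2}$. For every cube $Q$ of $Z_\phi\cup Z_{\rm tr}$,*

$$\int_Q|U-u|^2\le C\Big(r+\frac{h^4}\alpha\Big)|Q|.$$

*Proof* *Step 1: a comparison pair.* If $Q\subset Z_\phi$, put $\tilde Y=\tilde U=\phi$ and $\epsilon=0$.

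If $Q\subset Z_{\rm tr}$, let $\ell(x)$ be the first order Taylor polynomial in $x$ of $y_d$ at the centre of $Q$. Let $\zeta(x)$ be a cutoff function at scale $r$ that equals one on the spatial base of $Q$ and is supported in that of $2Q$. For the times belonging to $2Q$, put $\psi=\ell+\zeta(y_d-\ell)$. Then

$$\|\psi-\ell\|_{W^{2,\infty}(\Omega)}\le C,\qquad\|\psi-\ell\|_{H^2(\Omega)}\le Cr,\qquad\|\psi_t\|_{W^{2,\infty}(\Omega)}\le Cr^{-2}.$$

With $\bar\psi^n$ the mean of $\psi$ over $I_n$, define

$$\tilde Y^n=\mathcal R_h\bar\psi^n,\qquad\tilde U^n=\frac{\tilde Y^n-\tilde Y^{n-1}}k+(1-\Delta)\bar\psi^n,\qquad\epsilon^n=\tilde Y^n-\bar\psi^n.$$

In both cases, $W=Y-\tilde Y$ satisfies

$$A(W,\Phi)=\int(U-\tilde U)\Phi\quad\text{for all }\Phi\in V_{h,k}\text{ supported in }Q.\tag{5.6}$$

We use $\mathcal R_h\ell=\ell$, (4.3), an inverse estimate and (5.4) to obtain

$$\int_Q\epsilon^2\le Ch^4|Q|,\qquad|\tilde U-u|+|W|+|\nabla W|\le C\delta\ \text{ on }Q.\tag{5.7}$$

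In particular, $a+r/2\le\tilde U\le b-r/2$ on $Q$. Lemma 4 gives $|Y^n-Y^{n-1}|\le Ch^{5/4}$, while $|\tilde Y^n-\tilde Y^{n-1}|\le Ck$. Since $k\ge h^2$,

$$h|W^n-W^{n-1}|\le Ck\delta\quad\text{on }Q.\tag{5.8}$$

*Step 2: a commutator estimate.* Put $Q^{(l)}=(1-lr)Q$, where $l\ge1$ stays below a fixed bound. Let $\eta$ be a cutoff function in $Q^{(l+1/3)}$ that equals one on $Q^{(l+2/3)}$, with

$$|\nabla\eta|\le Cr^{-2},\qquad|\nabla^2\eta|+|\eta_t|\le Cr^{-4}.$$

On $I_n$ we replace $\eta$ by $\eta^n=\eta(\cdot,t_n)$. Since $h\ll r^2$ and $k\ll r^3$, we still have $\eta=1$ on $Q^{(l+1)}$, and all space-time cells involved below lie in $Q^{(l)}$.

Let $m_{ii'}=(\varphi_i,\varphi_{i'})$ and $s_{ii'}=\mathfrak a(\varphi_i,\varphi_{i'})$, and indicate nodal values by subscripts. Then

$$A(W,\Pi_h(\eta P))-A(\Pi_h(\eta W),P)=\sum_{i,n}P_i^n\,c_i^n,$$

where

$$c_i^n=\sum_{i'}m_{ii'}\big[(\eta_i^n-\eta_{i'}^n)(W_{i'}^n-W_{i'}^{n-1})-(\eta_{i'}^n-\eta_{i'}^{n-1})W_{i'}^{n-1}\big]+k\sum_{i'}s_{ii'}(\eta_i^n-\eta_{i'}^n)W_{i'}^n.$$

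By (5.7) and (5.8), the first sum is $O(kh^2\delta r^{-4})$. The second sum, without the factor $k$, equals

$$\sum_{i'}s_{ii'}(\eta_i^n-\eta_{i'}^n)(W_{i'}^n-W_i^n)-W_i^n\,\mathfrak a(\Pi_h\eta^n-\eta_i^n,\varphi_i).$$

Both terms are $O(h^2\delta r^{-4})$. For the last one we use $\int\nabla\varphi_i=0$ at an interior node, which allows us to subtract $\nabla\eta^n(x_i)$ from $\nabla\Pi_h\eta^n$. By equivalence of norms on each triangle,

$$\big|A(W,\Pi_h(\eta P))-A(\Pi_h(\eta W),P)\big|\le C\delta r^{-4}\int_{Q^{(l)}}|P|.\tag{5.9}$$

*Step 3: a local energy inequality.* For $V\in V^h$ we have $|\Pi_h(\eta V)-\eta V|\le Chr^{-2}\max|V|$ on each triangle, the maximum being taken over that triangle. By (5.3),

$$P(\tilde U-U)=\xi(\tilde U-U)+\alpha U(U-\tilde U)\ge\frac r2|\xi|+\alpha U(U-\tilde U).$$

Hence (5.6) gives

$$-A(W,\Pi_h(\eta P))\ge\frac r2\int\eta|\xi|+\alpha\int\eta U(U-\tilde U)-Chr^{-2}\int_{Q^{(l)}}|P|.\tag{5.10}$$

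Next test (5.2) with $\Phi=\Pi_h(\eta W)$.

- If $Q\subset Z_\phi$, the multiplier term vanishes by complementarity. Since $\Phi\le0$ and $y_d\ge\phi$, we have $(Y-y_d)\Phi\ge W\Phi$.
- If $Q\subset Z_{\rm tr}$, then $Y\le\phi-r+C\delta<\phi$ on $Q$, so the multiplier term again vanishes. Here $\int(Y-y_d)\Phi=\int(W+\epsilon)\Phi$.

In both cases,

$$A(\Pi_h(\eta W),P)\ge\frac12\int\eta W^2-Ch^4|Q|-Chr^{-2}\int_{Q^{(l)}}W^2.\tag{5.11}$$

Put $H_l=\int_{Q^{(l)}}(W^2+r|\xi|)$. Add (5.10) and (5.11), and use (5.9), $|P|\le|\xi|+C\alpha$ and $h\le\delta\le r^6$. This gives

$$\frac12H_{l+1}+\alpha\int\eta U(U-\tilde U)\le Ch^4|Q|+Cr\big(H_l+\alpha|Q|\big).\tag{5.12}$$

*Step 4: iteration.* Since $U$ and $\tilde U$ are bounded and $\alpha\ge h^4$, (5.12) implies

$$H_{l+1}\le C\alpha|Q|+CrH_l.$$

By Lemma 5, $H_1\le Ch^{-1}$. Moreover, $r\le3h^{1/216}$ and $\alpha|Q|\ge h^5$. Therefore $H_l\le C\alpha|Q|$ for a fixed $l$, independent of $h$ and $\alpha$.

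Apply (5.12) once more with this $l$. Since $\eta=1$ outside a part of $Q$ of measure $Cr|Q|$, and $|\tilde U-u|\le Cr$, we obtain

$$\int_QU(U-u)\le C\Big(r+\frac{h^4}\alpha\Big)|Q|.$$

Finally, $u$ oscillates by at most $Cr$ on $Q$, so (5.5) gives $|\int_Qu(U-u)|\le Cr|Q|$. Subtraction proves the lemma. ∎

We can now prove the main error estimate.

**Theorem 4** *Let $\Omega\subset\mathbb R^2$ be smooth and convex, and let Assumptions 1 and 2 and the coupling (4.4) hold. There are $C,\theta,h_0>0$ such that, for all $h\le h_0$ and all $0<\alpha\le1$,*

$$\|u_\alpha-u_{\alpha,h,k}\|\le C\Big(h^\theta+\frac{h^2}{\sqrt\alpha}\Big),\qquad\|u-u_{\alpha,h,k}\|\le C\Big(\alpha^{\theta_0}+h^\theta+\frac{h^2}{\sqrt\alpha}\Big).$$

*Proof* By Theorem 3 it suffices to prove the first estimate. It is trivial for $\alpha<h^4$, since the controls are bounded. For $\alpha>h^{1/2}$, Lemma 5 gives the bound $Ch^{1/4}$.

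Let $h^4\le\alpha\le h^{1/2}$. We have

$$|U-u|\le(U-a)+(u-a)=(U-u)+2(u-a).$$

Hence (5.5) and (3.8) give $\int_{Z_a}|U-u|^2\le Cr^\kappa$. The same bound holds on $Z_b$ by the symmetric argument, and on $Z_0$ by (3.8). Summing Lemma 6 over the remaining cubes, we find

$$\|U-u\|^2\le C\Big(r^\kappa+\frac{h^4}\alpha\Big).$$

Since $r\le3h^{1/216}$, and $\|u_\alpha-u\|\le Ch^{\theta_0/2}$ by Theorem 3, the assertion follows. ∎

*Remark 2* Averaging removes the lower restriction on $\alpha$. With $j$ as above and $U$ extended by zero, (5.5) and (3.11) give $\|u-E_jU\|\le Ch^\theta$ for every $0<\alpha\le h^{1/2}$.

For fixed $\alpha$, estimate (1.4) has the better order in $h$. The gain in Theorem 4 lies in the dependence on $\alpha$. With $\alpha=h^\lambda$, estimate (1.4) controls the error of the control only if $\lambda<2$. The same restriction appears, without state constraints and for a different time discretization, in the estimate of [19, Sect. 3.2] that uses no structural hypothesis. Theorem 4 gives an algebraic rate of convergence to $u$ for every $0<\lambda<4$. The next section shows that $\lambda=4$ must be excluded.

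## 6 An example

Let $S\subset\Omega$ be a closed square. Suppose that on $S$ the triangulations are criss-cross meshes, that is, squares of side $\ell\sim h$ divided by both diagonals. Choose $q\in C_c^\infty(\Omega)$ with $q=|x|^2$ on $S$, and set

$$a=-1,\qquad b=1,\qquad\phi=2,\qquad y_d=y_0=\varepsilon q.$$

For small $\varepsilon>0$, Assumptions 1 and 2 hold, and $u=(1-\Delta)y_0$.

**Theorem 5** *Fix a sufficiently small $\varepsilon>0$. Along any sequence with $h\to0$, $k$ as in (4.4) and $0<\alpha=O(h^4)$,*

$$\liminf\|u_\alpha-u_{\alpha,h,k}\|>0.$$

*Proof* Let $\mathcal P_h$ be the $L^2$-projection onto $V^h$. Put $Y_*=\mathcal P_hy_0$, and define $U_*\in V^h$ by $(U_*,w)=\mathfrak a(Y_*,w)$ for all $w\in V^h$. We regard both functions as constant in time. Then $\mathcal G_{h,k}U_*=Y_*$ and

$$(U_*-u,w)=\mathfrak a(Y_*-y_0,w)\qquad\forall w\in V^h.\tag{6.1}$$

The mass matrix is sparse and uniformly well conditioned, so the entries of its inverse decay exponentially with the graph distance [7]. The inverse therefore has maximum norm at most $Ch^{-2}$. It follows that $\mathcal P_h$ is stable in $L^\infty$ and that $\|Y_*-y_0\|_{W^{1,\infty}}\le C\varepsilon h$. By (6.1), $\|U_*\|_{L^\infty}\le C\varepsilon$ and $U_*\rightharpoonup u$ in $L^2$. In particular, $U_*$ is feasible for (5.1) when $\varepsilon$ is small.

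Suppose that the assertion fails. By Theorem 3, $U\to u$ in $L^2$ along a subsequence. Since $Y_*-y_d$ is orthogonal to $V_{h,k}$, the variational inequality for (5.1) gives

$$\|Y-Y_*\|^2\le\alpha\int U(U_*-U)=o(h^4).$$

Let $S'$ be a smaller square concentric with $S$. Let $\Psi$ be the sum of the hat functions at the centres of the cells contained in $S'$. By (4.1) and inverse estimates,

$$\Big|\int_{\Omega_T}(U-U_*)\Psi\Big|\le C(k^{-1/2}+h^{-2})\|Y-Y_*\|\to0.$$

With (6.1), this yields

$$\mathfrak a(\mathcal P_hq-q,\Psi)\to0.\tag{6.2}$$

We now compute this limit directly. On a triangle in $S$, let $\lambda_1,\lambda_2,\lambda_3$ be the barycentric coordinates, with $\lambda_3$ belonging to the centre of the cell. Then

$$q-\Pi_hq=-\ell^2\big(\lambda_1\lambda_2+\tfrac12\lambda_1\lambda_3+\tfrac12\lambda_2\lambda_3\big).$$

The $L^2$-projection of $\lambda_1\lambda_2$ onto the linear polynomials is $\frac3{20}-\frac15\lambda_3$, and similarly for the other products. The elementwise projection of $q$ is therefore

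$$q_h=\Pi_hq+\frac{\ell^2}{10}(\lambda_3-2),$$

which is continuous on $S$.

The difference $e=\mathcal P_hq-q_h$ satisfies $\|e\|_{L^2(S)}\le Ch^2$ and is orthogonal to all functions of $V^h$ supported in $S$. Let $\chi$ be a fixed cutoff function in the interior of $S$ that equals one on $S'$. Then

$$\int\chi e^2=(e,\chi e-\Pi_h(\chi e))\le Ch^5.$$

By inverse estimates, $\mathfrak a(e,\Psi)=O(h^{1/2})$.

Let $\varphi$ be the hat function at the centre of a cell. For a finite element function $w$, $(\nabla w,\nabla\varphi)$ equals four times the value of $w$ at the centre minus the sum of its values at the corners. Also $\int\varphi=\ell^2/3$. Hence

$$(\nabla q_h,\nabla\varphi)=-2\ell^2+\tfrac25\ell^2=-\tfrac85\ell^2,\qquad(\nabla q,\nabla\varphi)=-\tfrac43\ell^2.$$

Summing over the cells in $S'$, and using $(q_h-q,\Psi)=O(h^2)$, we obtain

$$\mathfrak a(\mathcal P_hq-q,\Psi)\to-\tfrac4{15}|S'|.$$

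This contradicts (6.2). ∎

In this example the limit solution is smooth and no constraint is active for it. The threshold $\alpha\sim h^4$ is thus caused by the finite element space. Under the hypotheses of Theorem 4, switching, singular arcs and active state constraints do not raise it.
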